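\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\iw}{\mathrm i\omega}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Bayes Factors for Hidden Diffusions\\ with Fast Markov Chain Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two hidden diffusions, possibly mutually singular and of different dimensions, compete to explain a finite-state Markov chain that has rates of order $n$ and is observed over a fixed time interval. Suppose they share layers $0,\dots,k$, where layer $0$ parametrizes the rates and each further layer parametrizes the covariance of those before it. It is proven that the log Bayes factor of the true model over its rival, divided by $n^{2^{-k-1}}$, converges in $L^1$ to an explicit integral along the true signal. The coefficients are assumed smooth and bounded, the rates bounded below, the parametrizations nondegenerate, the true initial state bounded, and the rival uniformly elliptic with a continuous positive initial density. The true signal may be degenerate. For tick-by-tick volatility models in this class, a wrong volatility of volatility costs order $n^{1/2}$ in log likelihood, and a superfluous stochastic volatility of volatility costs order $n^{1/4}$, both with exact constants. Continuous-time hidden Markov models are covered as a corollary.
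\end{abstract}

\section{Introduction}

A Bayes factor compares two models through the ratio of their integrated likelihoods (see Kass and Raftery \cite{KR}). When the models contain a hidden signal, filtering theory computes it. Let $Y$ be a Markov chain that jumps from $y$ to $y'$ at rate $n\gamma_{y\to y'}(X_t)$, where $X$ is a hidden Markov process. Kouritzin \cite{Ko} calls this a continuous Markov observation model (CMOM). It is obtained from a reference measure $Q$, under which $Y$ has constant rates $\bar\gamma$ and is independent of $X$, through the rate change weight
\begin{equation}\label{weight}
A_T(X)=\exp\Big(\int_0^T\bar\gamma_{Y_t\to}-n\gamma_{Y_t\to}(X_t)\,dt\Big)
\prod_{t\le T,\ Y_t\ne Y_{t-}}\frac{n\gamma_{Y_{t-}\to Y_t}(X_t)}{\bar\gamma_{Y_{t-}\to Y_t}}
\end{equation}
(see also Br\'emaud \cite{Br}). Here $\gamma_{y\to}$ is the total rate out of $y$. The integrated likelihood $p(Y)=E^Q[A_T(X)\mid\mathcal F^Y_T]$ is the mass of the unnormalized filter. A rival signal $X'$ gives $p'(Y)$ in the same way, and the Bayes factor is
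\[
\BF_n=p(Y)/p'(Y).
\]

This ratio is meaningful even if $X$ and $X'$ have singular laws or live in different spaces. For that reason it is proposed in \cite{KZ} and \cite{Ko} for choosing between models of tick-by-tick prices, including stochastic volatility models. Those works show how to compute it. Our question is what it does: which model does it select, and how much evidence does a fixed period of trading supply? We fix $T$ and let the tick intensity $n$ grow.

The answer depends on how deep the first disagreement between the models lies. Call the coordinates that determine the rates layer $0$. Call those needed in addition to determine the covariance of layer $0$ layer $1$, and so on. In a volatility model these are the volatility, the volatility of volatility, and their successors. Suppose the two models share layers $Z=(Z^0,\dots,Z^k)$ but may disagree on the covariance of $Z^k$. Each may have any number of further coordinates, which we call its spare factor. Under the boundedness and nondegeneracy conditions (C1)--(C4) below, we prove that
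\begin{equation}\label{informal}
\frac{\log \BF_n}{n^{2^{-k-1}}}\longrightarrow\int_0^T\inf_{u}D\big(X_t,(Z_t,u)\big)\,dt
\end{equation}
when $X$ generates the data. The divergence $D$ is explicit, and $u$ ranges over the spare factor of the rival. The limit sees that factor only through the covariances it can produce, and not through its dynamics.

Two things make (\ref{informal}) difficult. Each log likelihood is built from order $n$ jumps, so the result identifies what is left after cancellations at $k+1$ larger scales. Also, the data are exponentially unlikely under the rival, so approximations that hold with high probability under that model say nothing about $p'(Y)$.

Filtering volatility from ticks goes back at least to Frey and Runggaldier \cite{FR}. Accurate observations of a diffusion were studied by Picard \cite{Pi86,Pi91}, who also used the quadratic variation of a nearly observed component to learn about another \cite{Pi93}. Exactly observed quadratic variations play that role in Crisan, Kouritzin and Xiong \cite{CKX}. These papers concern the filter of the correct model. The closest likelihood results are the local asymptotic normality theorem of Gloter and Jacod \cite{GJ} and the asymptotic equivalence of Rei\ss\ \cite{Re}. They treat a Gaussian signal in Gaussian noise, and the Hessian of our $D$ for $k=0$ is their Fisher information. For stochastic volatility, Hoffmann \cite{Ho} and Chong et al.\ \cite{CH} found optimal estimation rates, and Vetter \cite{Ve} constructed goodness-of-fit tests. Layered semimartingales appear in \cite{CT}. We know of no earlier result that gives the limit of the Bayes factor between two fixed nonlinear hidden diffusions in this regime, even for $k=0$.

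The proof first shows that on intervals of length of order $n^{-2^{-k-1}}$ the likelihood ratio is asymptotically that of two Kalman--Bucy models. These intervals are then joined together. Several devices are borrowed. Steering one diffusion towards another and paying by Girsanov's theorem is the coupling method of Hairer \cite{Ha} and Wang \cite{Wa}. Revealing the signal at the ends of blocks is used in \cite{GJ}. Projecting a score for the complete data onto the observations is used by Gobet \cite{Go}. Averaging through Poisson equations is classical \cite{EK}.

\subsection{Layout}
Section 2 states the formula and applies it to volatility models and to continuous-time hidden Markov models (CTHMM). Section 3 analyzes one short interval. Section 4 proves the formula, and Section 5 concludes.

\subsection{Notation}
We put $\nu_j=n^{2^{-j}}$, so that $\nu_{j+1}^2=\nu_j$.

Superscripts select layers: $z^{\le i}=(z^0,\dots,z^i)$, and $a^{\le i}$ is the corresponding diagonal block of a matrix $a$. Terms involving the empty block ${<}0$ are omitted.

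$C_b^\infty$ denotes the functions that are bounded together with each of their derivatives. A cylinder function is a bounded Lipschitz function of finitely many values of a path.

$B(I)$ is the increment of a process $B$ over an interval $I$. For random variables, $O(\cdot)$ is a bound in every $L^q$, $q<\infty$, uniform in $n$, time and the starting point.

$H(\cdot\mid\cdot)$ is relative entropy and $\mathcal E$ is the stochastic exponential.

\section{Bayes Factor Formula}

Fix $k\ge0$ and let $z=(z^0,\dots,z^k)\in\R^{d_0}\times\dots\times\R^{d_k}$. The true signal $X=(Z,X^{k+1})$ and the rival $X'=(Z',X'^{\,k+1})$ solve
\[
dX=\mu(X)\,dt+\sigma(X)\,dW,\qquad dX'=\mu'(X')\,dt+\sigma'(X')\,dW .
\]
Their spare factors, indexed by $k+1$, have arbitrary dimensions, zero included. Put $a=\sigma\sigma^\top$ and $a'=\sigma'\sigma'^\top$. Given its signal, the observation $Y$ starts at a fixed vertex of a finite, strongly connected directed graph. It crosses an edge $e$ from its tail $e_-$ at rate $n\gamma_e$, evaluated at layer $0$. The functions $\gamma_e$ are the same in both models. We assume:
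\begin{itemize}
\item[(C1)] $\mu,\sigma,\mu',\sigma'$ and all $\log\gamma_e$ are in $C_b^\infty$, and $a'$ is uniformly positive definite.
\item[(C2)] For $i<k$, the blocks $a^{\le i}$ and $a'^{\le i}$ are one and the same function of $z^{\le i+1}$.
\item[(C3)] For $i\le k$, the map $z^{\le i}\mapsto(\gamma(z^0),a^{<i}(z^{\le i}))$ has injective differential and is a homeomorphism onto its image.
\item[(C4)] $X_0$ is bounded, and $X_0'$ has a continuous, strictly positive density.
\end{itemize}
For $k=0$, condition (C2) is empty.

Let $\pi_z$ be the invariant law of the chain with rates $\gamma(z^0)$, and set
\[
J_0=\sum_e\pi_z(e_-)\frac{\nabla\gamma_e\nabla\gamma_e^\top}{\gamma_e},\qquad
\beta_i=a^{i,<i}(a^{<i})^{-1},\qquad S_i=a^{ii}-\beta_ia^{<i}\beta_i^\top .
\]
Given $J_i$, let $P_i$ be the nonnegative definite solution of $P_iJ_iP_i=S_i$. For $i<k$ define the symmetric matrix $J_{i+1}$ by
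\begin{equation}\label{Jrec}
v^\top J_{i+1}v=\tfrac12\tr\Big(P_i^{-1}\big[\partial_v\beta_i\,a^{<i}\,\partial_v\beta_i^\top+\partial_vP_i\,J_i\,\partial_vP_i\big]\Big),
\end{equation}
where $\partial_v$ differentiates in the direction $v\in\R^{d_{i+1}}$ of layer $i+1$. By induction, $J_i$ depends only on $z^{\le i}$, is common to the two models, and is positive definite. Indeed, if (\ref{Jrec}) vanishes then $\partial_va^{\le i}=0$, so $v=0$ by (C3).

For states $x=(z,u)$ and $x'=(z,u')$ with the same $z$, let $\beta=\beta_k$ and $P=P_k$ be computed from $a(x)$, and $\beta',P'$ from $a'(x')$. Define
\begin{equation}\label{D}
D(x,x')=\tfrac14\tr\Big(P'^{-1}\big[(\beta-\beta')a^{<k}(\beta-\beta')^\top+(P-P')J_k(P-P')\big]\Big),
\end{equation}
and $\underline D(x)=\inf_{u'}D(x,(z,u'))$.

\begin{theorem}\label{main}
Suppose (C1)--(C4) hold and $Y$ is generated by the signal $X$. Then, for every $T>0$,
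\[
n^{-2^{-k-1}}\log\BF_n\longrightarrow\int_0^T\underline D(X_t)\,dt\qquad\text{in }L^1 .
\]
\end{theorem}

\noindent{\bf Note:} $\underline D(x)>0$ exactly when $a^{\le k}(x)$ lies outside the closure of $\{a'^{\le k}(z,u')\}_{u'}$. Taking expectations in the theorem gives the asymptotics of the relative entropy between the two laws of $Y$. Two rivals that both satisfy the conditions are compared by subtraction.

For tick data, let the price move one tick up, and one tick down, each at rate $nv(Z^0)/2$. Here $Z^0$ is scalar, $\log v\in C_b^\infty$ and $\dot v>0$. Reducing the price modulo $3$ loses no information, and $J_0=\dot v^2/v$. The next two statements follow by evaluating (\ref{Jrec}) and (\ref{D}).

\begin{corollary}[Wrong volatility of volatility]\label{vol}
In the tick model, suppose (C1) and (C4) hold with $k=0$. Let $\alpha(x)\ge0$ and $\alpha'(x')>0$ be the volatilities of the variance process $v(Z^0)$ in the two models. Then
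\[
n^{-1/2}\log\BF_n\to\int_0^T\inf_{u'}\frac{\big(\alpha(X_t)-\alpha'(Z_t,u')\big)^2}{4\,\alpha'(Z_t,u')\sqrt{v(Z_t)}}\,dt\qquad\text{in }L^1 .
\]
\end{corollary}

For example, take Heston's $\alpha=\theta\sqrt v$ against the log-normal $\alpha'=\theta'v$, both modified outside a compact range of variances so that (C1) holds. Within that range the integrand is $(\theta-\theta'\sqrt v)^2/(4\theta'\sqrt v)$.

\begin{corollary}[A superfluous hidden layer]
In the tick model, let $k\ge1$ and suppose (C4) holds. Let both signals have scalar layers with $dZ^i=g_i(Z^{i+1})\,dW^i$ for $i<k$, where $\log g_i\in C_b^\infty$ and $\dot g_i>0$. Suppose $Z^k$ is constant in time in the true model, while $dZ^k=\varsigma\,dW^k$ with $\varsigma>0$ in the rival. Then
\[
n^{-2^{-k-1}}\log\BF_n\to\frac\varsigma4\int_0^T\sqrt{J_k(Z_t)}\,dt\quad\text{in }L^1,\qquad
J_{i+1}=\frac{\dot g_i^2}{2g_i}\sqrt{J_i}.
\]
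\end{corollary}

In a CTHMM, updates arrive at rate $n\gamma(Z^0)$ and show the symbol $y$ of a finite alphabet with probability $q_y(Z^0)$. The last symbol, together with the parity of the number of updates, is a chain of our type.

\begin{corollary}
If (C1)--(C4) hold with the rates $\gamma q_y$, then Theorem \ref{main} holds for the CTHMM with
$J_0=\nabla\gamma\nabla\gamma^\top/\gamma+\gamma\sum_y\nabla q_y\nabla q_y^\top/q_y$.
\end{corollary}

\begin{remark}\label{normal}
The proof uses the following normalization. Let $\sigma_\bullet(z)$ be the Cholesky factor of $a^{<k}$. By (C2), its block row $i$ depends only on $z^{\le i+1}$. We may assume that the rows of $\sigma$ and $\sigma'$ belonging to $z^{<k}$ are $(\sigma_\bullet,0)$. For $\sigma'$, take the Cholesky factor of $a'$. For $\sigma$, the matrix $R=\sigma_\bullet^{-1}\sigma^{<k}$ has orthonormal rows, and we replace $\sigma$ by $(\sigma R^\top,\sigma(\Id-R^\top R))$. We then add zero columns to $\sigma$, or independent Brownian coordinates with Gaussian initial law to $X'^{\,k+1}$. In this way both signals are driven by a Brownian motion of the same dimension, and $\sigma'$ is square with bounded inverse.
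\end{remark}

\section{Likelihood Ratios on Short Intervals}

In this section $X$ denotes either signal, unless stated otherwise. Time is restricted to $[0,\eta]$, where $\eta=(\log n)^{-2}$. We fix a point $z$. Limits are taken along deterministic starting points $x_n=(z_n,u_n)$ with
\[
z_n\to z,\qquad \sigma(x_n)\to\sigma_*,
\]
and with arbitrary $Y_0$. Bounds written $O(\cdot)$ hold for all starting points. The filtration $\mathcal F_t$ is generated by $W$ and $Y$. When a level $j\le k$ is under discussion, we write $\kappa=\nu_{j+1}$ and $J=J_j(z)$.

\subsection{The Gaussian Model}

The Gaussian model of level $j$ consists of
\[
w_\tau=w_0+\sigma_*W_\tau,\qquad r_\tau=J\int_0^\tau w^j_s\,ds+m_\tau,\qquad o=(w^{<j},r),
\]
where $m$ is a Brownian motion with covariance $J$, independent of $W$. Only $o$ is observed. We put $b=(W,J^{-1/2}m)$, and $w_0=0$ unless we specify $w_0^j$.

\begin{lemma}\label{gauss}
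Consider two models of level $k$ with coefficients $\sigma_*$ and $\sigma'_*$, the second invertible, and let $D$ be given by (\ref{D}). Let $H_L$ be the relative entropy of the first law of $o|_{[0,L]}$ with respect to the second, $L\ge1$.

(a) If the initial values of layer $k$ are Gaussian and independent of $b$, then $H_L/L\to D$.

(b) Let $w_0^k=y_0$ and $w_0'=0$. Then $H_L\le LD+o(L)+C|y_0|^2$. Draw $(w,o)$ from the first model, then draw $w'$ from the conditional law of the second given $o$. With $\hat w_L=\E[w_L^k\mid o]$,
\[
\E|w^k_L-\hat w_L|^2+\E|w'^k_L-\hat w_L|^2\le C(1+e^{-cL}|y_0|^2),\qquad
\E|w'^{\,k+1}_L|^2\le C(L+|y_0|^2).
\]
The bounds in (b) are locally uniform in $(z,\sigma_*,\sigma_*')$.
\end{lemma}

\begin{proof}
The Kalman--Bucy filter \cite{LS} of the first model is
\[
d\hat w=\beta\,dw^{<k}+P_\tau\,d\tilde r,\qquad d\tilde r=dr-J\hat w\,d\tau,\qquad \dot P_\tau=S_k-P_\tau JP_\tau .
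\]
Here $w^{<k}$ and $\tilde r$ are independent Brownian motions with covariances $a^{<k}$ and $J$. In coordinates where $J=\Id$, the solution $P_\tau$ lies between those started at $0$ and at a large multiple of $\Id$. Both commute with $S_k$ and converge to $S_k^{1/2}$. Hence $P_\tau\to P$ locally uniformly in the coefficients, even if $S_k$ is singular. Likewise $P'_\tau\to P'>0$.

Under the first model, the difference $\Delta=\hat w-\hat w'$ of the filters satisfies the exponentially stable equation
\[
d\Delta=-P'_\tau J\Delta\,d\tau+(\beta-\beta')\,dw^{<k}+(P_\tau-P'_\tau)\,d\tilde r .
\]
Girsanov's theorem gives $H_L=\frac12\int_0^L\E\,\Delta^\top J\Delta\,d\tau$. The mean of $\Delta$ decays exponentially. Its covariance converges to the matrix $\Sigma$ for which $P'J\Sigma+\Sigma JP'$ is the square bracket in (\ref{D}). Multiplying by $P'^{-1}$ and taking traces gives $\frac12\tr J\Sigma=D$. This proves the entropy statements.

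Given $o$, the variables $w_L^k$ and $w_L'^k$ have means $\hat w_L$ and $\hat w_L-\Delta_L$ and bounded covariances. Finally, $w_L'^{\,k+1}$ is a fixed linear function of $w_L'^{\le k}$ plus a Brownian increment independent of $(w'^{\le k},o)$. The moment bounds follow.
\end{proof}

For $j<k$ we need a spectral description, so we let time run over $\R$. A \emph{kernel} is a matrix function $g(\tau)=C_1e^{-A\tau}C_2$, $\tau\ge0$, where the eigenvalues of $A$ have positive real parts. Write $\hat g$ for its Fourier transform. A \emph{symbol} is a function $G=\hat g+\hat g^*$. Equivalently, $G$ is Hermitian, is a real rational function of $\iw$ without poles at real $\omega$, and vanishes at infinity. We associate with it the martingale
\[
\mathcal Q[G]=\int(g*db)^\top db,\qquad\text{whose bracket has mean rate}\qquad
\|G\|^2=\frac1{4\pi}\int\tr G^2\,d\omega=\int_0^\infty|g|^2d\tau .
\]
Put $K=J^{1/2}P_jJ^{1/2}$. The standardized stationary innovations $\iota$ of $o$ are given in the frequency domain by
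\begin{equation}\label{Omega}
\dot\iota=\Omega\dot b=\Big((a^{<j})^{-1/2}\dot w^{<j},\ (\iw+K)^{-1}\big[J^{1/2}(\dot w^j-\beta_j\dot w^{<j})+\iw J^{-1/2}\dot m\big]\Big).
\end{equation}
Since $K^2=J^{1/2}S_jJ^{1/2}$, we have $\Omega\Omega^*=\Id$. So $\Pi=\Omega^*\Omega$ is a projection.

For $v\in\R^{d_{j+1}}$, let $F_v$ be the derivative of the spectral density of $\dot\iota$ when the covariance of $w^{\le j}$ moves in the direction $\partial_va^{\le j}$ and the filter (\ref{Omega}) is held fixed. Put $\Theta=\sigma_\bullet(z)^{-\top}W^{<k}$, and define the symbol $G_v=\hat g_v+\hat g_v^*$ by
\[
\mathcal Q[G_v]=\int(\zeta v)^\top d(\Theta^j+m),\qquad \zeta v=e^{-\cdot}*\partial_v\sigma^j(z)\,dW .
\]

\begin{lemma}\label{spectral}
(a) $\Omega G_v\Omega^*=F_v$ and $\|\Pi G_v\Pi\|^2=\|F_v\|^2=v^\top J_{j+1}v$.

(b) If $G=\hat g+\hat g^*$ and $\Pi G\Pi=0$, then the conditional expectation of $\int_0^L(\int_0^\tau g(\tau-s)\,db_s)^\top db_\tau$ given $o|_{[0,L]}$ and $w_L$ is bounded in $L^2$, uniformly in $L$.
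\end{lemma}

\begin{proof}
(a) Adding $g_v*db$ to $\dot b$ leaves $\dot w^{<j}$ unchanged, adds $\zeta v$ to $\dot w^j$, and adds $J\zeta v$ to $\dot m$. Since $(1+\iw)\zeta v=\partial_v\sigma^j\dot W$, the effect on (\ref{Omega}) is that of adding $\partial_v\sigma^j$ to $\sigma^j$. Thus $\Omega\hat g_v$ is the derivative of $\Omega$ with the filter fixed, and $\Omega G_v\Omega^*=F_v$.

From (\ref{Omega}) and the identity $\partial_v(K^2)=(K+\iw)\partial_vK+\partial_vK(K-\iw)$ we obtain
\begin{equation}\label{hv}
F_v=\hat h_v+\hat h_v^*,\qquad
h_v(\tau)=\begin{pmatrix}0&0\\ e^{-K\tau}J^{1/2}\partial_v\beta_j\,(a^{<j})^{1/2}&e^{-K\tau}\partial_vK\end{pmatrix}.
\end{equation}
Then $\int|h_v|^2$ is the right side of (\ref{Jrec}). Also $\Pi G_v\Pi=\Omega^*F_v\Omega$ has the same norm as $F_v$.

(b) View symbols as operators on $L^2(\R)$, and let $1_L$ be multiplication by the indicator of $[0,L]$. The variable is half the double Wiener integral of $1_LG1_L$. Conditioning compresses this operator to the span of $o|_{[0,L]}$ and $w_L$. These are linear functions of $\iota$, of $w_L$, and of the stationary filter at time $0$. The span therefore lies in the range of $\Pi$ plus a space of bounded dimension. So the compression has Hilbert--Schmidt norm at most
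\[
\|\Pi1_LG1_L\Pi\|_{HS}+C\le 2\,\|[\Pi,1_L]\|_{HS}\sup_\omega|G|+C .
\]
This is bounded, because $\Pi$ is a constant matrix plus a convolution with an exponentially decaying function.
\end{proof}

\subsection{Averaging}

Let $N_e$ count the crossings of $e$, and put
\[
\tilde N_e=n^{-1/2}\Big(N_e-n\int1_{Y=e_-}\gamma_e(Z^0)\,dt\Big).
\]
We define classes of processes recursively.
\begin{itemize}
\item $\mathcal P_0$ consists of the processes $p(X,Y)$ with $p(\cdot,y)\in C_b^\infty$.
\item $\mathcal M_j$ consists of the sums of integrals against $W$ and the $\tilde N_e$ whose integrands are left limits of elements of $\mathcal P_j$.
\item $\mathcal U_j$ consists of the processes $(g*_jB)_t=\kappa^{1/2}\int_0^tg(\kappa(t-s))\,dB_s$, where $g$ is a kernel and $B$ is a vector in $\mathcal M_j$.
\item $\mathcal P_{j+1}$ is the algebra generated by $\mathcal P_j$ and $\mathcal U_j$.
\end{itemize}
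Any finite family in $\mathcal U_j$ is a linear image of a solution of
\begin{equation}\label{OU}
dU=-\kappa AU\,dt+\kappa^{1/2}dB,\qquad U_0=0,\quad B\in\mathcal M_j .
\end{equation}
The Burkholder--Rosenthal inequality and induction show that elements of $\mathcal P_j$ are $O(1)$, and that
\begin{equation}\label{holder}
B(I)=O\big((|I|+1/n)^{1/2}\big),\qquad U(I)=O\big(\kappa^{1/2}(|I|+1/n)^{1/2}\big).
\end{equation}

Each $p\in\mathcal P_j$ has an \emph{average} $\bar p\in C_b^\infty$, a function of $x$. On $\mathcal P_0$, it is the mean over the invariant law of the chain. We write $\av{B,B'}$ for the average of $d\langle B,B'\rangle/dt$, and $\av B=\av{B,B}$. For $p\in\mathcal P_j$ and a polynomial $f$, the average of $pf(U)$ is $\bar p(x)$ times the stationary mean of $f(U)$ when $B$ is a Brownian motion with covariance $\av B(x)$. In particular, averaged brackets of the martingales
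\[
\mathcal Q[G](B)=\int(g*_jB)_-^\top\,dB\in\mathcal M_{j+1}
\]
are computed as in the Gaussian case.

Call $\rho$ a \emph{remainder of level $j$} if
\[
\rho(I)=O\big(\nu_j^{-1}+|I|\,\nu_j^{-1/2}\log n\big).
\]

\begin{lemma}\label{average}
For $p\in\mathcal P_j$ and $I\subset[0,\eta]$, we have $\int_I(p-\bar p(X))\,dt=O\big((|I|/\nu_j)^{1/2}\big)$.
\end{lemma}

\begin{proof}
The bound is trivial for $|I|\le1/\nu_j$. For $j=0$, solve the Poisson equation of the chain with $x$ frozen and right side $\bar p-p$. The solution $g(x,y)$ is in $C_b^\infty$ by (C1). If $\Delta_eg$ is its increment along $e$, It\^o's formula gives
\begin{equation}\label{poisson}
\int_I(p-\bar p(X))\,dt=n^{-1/2}\sum_e\int_I\Delta_eg(X)\,d\tilde N_e+O(1/n).
\end{equation}

(\emph{Slow multipliers}) Assume the lemma at level $j$. Let $f$ be a polynomial in $U\in\mathcal U_j$ whose coefficients are $C_b^\infty$ functions of $X$. We claim that
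\begin{equation}\label{sew}
\int f\,(p-\bar p(X))\,dt\quad\text{is a remainder of level }j+1,\qquad p\in\mathcal P_j .
\end{equation}
As in Young integration, bisect $I$ until the cells have length at most $2/\nu_j$, and compare successive left-point Riemann sums. The coarsest sum is $O(\nu_j^{-1/2})=O(1/\kappa)$. By (\ref{holder}), refining cells of length $h$ changes the sum by
\[
O\big(|I|h^{-1}(\kappa h)^{1/2}(h/\nu_j)^{1/2}\big)=O(|I|\kappa^{-1/2}).
\]
The finest sum differs from the integral by the same order. There are $O(\log n)$ refinements, which proves (\ref{sew}).

(\emph{Next level}) By (\ref{sew}), it remains to average $f$ itself. Solve
\[
-AU\cdot\nabla g+\tfrac12\tr\big(\av B(x)\nabla^2g\big)=\bar f-f
\]
by descending degree. The solution is a polynomial in $U$ with $C_b^\infty$ coefficients. Apply It\^o's formula to $g(X,U)/\kappa$ on an interval with $|I|\ge1/\kappa$. The boundary term is $O(1/\kappa)$, and the martingale is $O((|I|/\kappa)^{1/2})$. The drift terms involving derivatives in $x$ are $O(|I|\kappa^{-1/2})$. So are the third-order jump terms, since $\kappa^2\le n$. Replacing $d\langle B\rangle$ by $\av B\,dt$ leaves a remainder of level $j+1$, by (\ref{sew}). As $|I|\log n\le|I|^{1/2}$, all these terms are $O((|I|/\kappa)^{1/2})$.
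\end{proof}

\subsection{Scores and Statistics}

We now define two scores for each layer. The raw score $\tilde M^j$ will come from a change of measure, and $M^j$ will turn out to be its observable part. Put
\[
M^0=\tilde M^0=\sum_e\nabla\log\gamma_e(z^0)\tilde N_e,\qquad B^j=(W,J_j^{-1/2}M^j),
\]
and, for $j<k$,
\[
\zeta^jv=e^{-\cdot}*_j\partial_v\sigma^j(z)W,\qquad
\tilde M^{j+1}=\int\zeta^{j\top}d(\Theta^j+\tilde M^j),\qquad
v^\top M^{j+1}=\mathcal Q[\Pi G_v\Pi](B^j).
\]
The differences $\Xi^j=\tilde M^j-M^j$ satisfy $\Xi^0=0$ and
\begin{equation}\label{Xi}
v^\top\Xi^{j+1}=\int(\zeta^jv)^\top d\Xi^j+\mathcal Q[G_v-\Pi G_v\Pi](B^j).
\end{equation}
Elements of $\mathcal U_j$ have average zero, and $G_v-\Pi G_v\Pi$ is orthogonal to every $\Pi G_{v'}\Pi$. Induction and Lemma \ref{spectral}(a) therefore give
\begin{equation}\label{brackets}
\av{B^j}=\Id,\qquad\av{\Xi^j,B^j}=0\qquad\text{at }z .
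\end{equation}

Put $\tau_0=0$ and $\tau_{j+1}=\tau_j+(\log n)^2/\nu_{j+1}$.

\begin{lemma}\label{stat}
For $j\le k$ and $\epsilon>0$ there is a $Y$-adapted process $R^j$, the same for both signals and zero up to time $\tau_j$, such that on $[\tau_j,\eta]$
\[
dR^j=\phi^j(Z)\,dt+\nu_j^{-1/2}dN^j+d\rho .
\]
Here $\phi^j\in C_b^\infty$, $N^j\in\mathcal M_j$, $\rho$ is a remainder of level $j$, and:
\begin{itemize}
\item[(i)] $\phi^j$ and $\av{N^j}$ depend only on layers $0,\dots,j$, and $\av{N^j,W}=0$;
\item[(ii)] the differential of $\phi^j$ at $z$ is the projection onto layer $j$;
\item[(iii)] $\tr\av{J_jN^j-M^j}\le\epsilon^2$ at $z$.
\end{itemize}
Moreover, $\hat Z^j_t=\kappa\int_{\tau_j}^te^{-\kappa(t-s)}dR^j_s$ satisfies $\hat Z^j_t=\phi^j(Z_t)+O(\nu_{j+1}^{-1/2})$ on $[\tau_{j+1},\eta]$.
\end{lemma}

\begin{proof}
(\emph{Level $0$}) Take
\[
R^0=J_0^{-1}\sum_e\nabla\log\gamma_e(z^0)\Big(\frac{N_e}n-\int1_{Y=e_-}\gamma_e(z^0)\,dt\Big).
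\]
This is $n^{-1/2}J_0^{-1}M^0+\int p(Z^0,Y)\,dt$, where $p$ vanishes at $z^0$ and $\nabla\bar p(z^0)=\Id$. Apply (\ref{poisson}). Its additional martingale has integrands that vanish at $z^0$.

(\emph{Linear filters}) Suppose $R^0,\dots,R^j$ have been constructed. Write $\phi(Z)^{\rm m}$ for the martingale part of $\phi(Z)$. For a kernel $g$, let $\bar g(\tau)=\int_\tau^\infty g$. Integrating by parts in the terms $\phi^j\,dt$ and $d\rho$ gives, for $t\ge\tau_{j+1}$,
\begin{equation}\label{filter}
\kappa\int_{\tau_j}^tg(\kappa(t-s))\,dR^j_s=\bar g(0)\phi^j(Z_t)+\kappa^{-1/2}\big(g*_jN^j-\bar g*_j\phi^j(Z)^{\rm m}\big)_t+O(\kappa^{-1}\log n).
\end{equation}
Contributions from times up to $\tau_j$ are damped by $e^{-c(\log n)^2}$. This proves the assertion about $\hat Z^j$.

Now let $j<k$ and let $h$ be a kernel. Since $J\dot w^j+\iw\dot m=\iw\dot r$, formula (\ref{Omega}) gives $h*d\iota=g_1*dw^{<j}+g_2*dr$, with kernels $g_1,g_2$ and $\bar g_2(0)=0$. Define the observable process
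\[
\hat U_h(t)=\kappa^{1/2}\int_{\tau_j}^tg_1(\kappa(t-s))\,d\hat Z^{<j}_s+\kappa^{3/2}\int_{\tau_j}^tg_2(\kappa(t-s))J\,dR^j_s .
\]
The error of $\hat Z^{<j}$ is $O(1/\kappa)$. So (\ref{filter}) gives $\hat U_h=U_h+O(\kappa^{-1/2}\log n)$ on $[\tau_{j+1},\eta]$. Here $U_h\in\mathcal U_j$ is the filter $h*d\iota$ with $(w^{\le j},m)$ replaced by
\[
B=(\phi^{\le j}(Z)^{\rm m},JN^j).
\]

(\emph{Quadratic statistics}) With $h_v$ from (\ref{hv}) and $h_\lambda(\tau)=\lambda e^{-\lambda\tau}\Id$, put
\[
R_v(t)=\int_{\tau_{j+1}}^t\hat U_{h_v}^\top\hat U_{h_\lambda}\,ds .
\]
Removing the hats leaves a remainder of level $j+1$. Write $U_{h_v}^\top U_{h_\lambda}=U^\top CU$, with $C$ symmetric and $dU=-\kappa AU\,dt+\kappa^{1/2}C_2\,dB$. Let $C'$ solve $A^\top C'+C'A=C$. It\^o's formula gives
\[
U^\top CU\,dt=\tr\big(C_2^\top C'C_2\,d[B]\big)+2\kappa^{-1/2}U_-^\top C'C_2\,dB-\kappa^{-1}d(U^\top C'U).
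\]
We have $[B]-\langle B\rangle=O(n^{-1/2})$. By Lemma \ref{average}, we may therefore replace $d[B]$ by $\av B\,dt$ at the cost of $O(1/\kappa)$. Hence $R_v$ has the required form, with a function $\phi_v$ that is linear in
\[
\av B=\operatorname{diag}\big(\nabla\phi^{\le j}\,a^{\le j}\,\nabla\phi^{\le j\top},\ J\av{N^j}J\big).
\]
Its martingale is the quadratic functional of $B$ whose Gaussian counterpart has symbol $\Omega^*(\hat h_v^*\hat h_\lambda+\hat h_\lambda^*\hat h_v)\Omega$. This gives (i).

Let $\lambda\to\infty$. Then $\hat h_\lambda\to\Id$ boundedly, so this symbol converges in norm to $\Pi G_v\Pi$. By (i) and (ii) at the lower levels, the derivative of $\av B$ at $z$ in a direction $v'\in\R^{d_{j+1}}$ is $\operatorname{diag}(\partial_{v'}a^{\le j},0)$. Consequently
\[
\partial_{v'}\phi_v(z)=\frac1{2\pi}\int\tr\big(\hat h_vF_{v'}\hat h_\lambda^*\big)\,d\omega\longrightarrow v^\top J_{j+1}v' ,
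\]
and the left side does not depend on the choice of $R^0,\dots,R^j$.

Collect the $R_v$ over a basis, and multiply by the inverse of this matrix of derivatives. Choosing first $\lambda$ large and then the $\epsilon$ of level $j$ small gives (iii). Finally, subtract a linear combination of $R^0,\dots,R^j$ to obtain (ii). The martingale terms and remainders of these lower statistics are remainders of level $j+1$.
\end{proof}

A \emph{block of level $j$} is an interval $I=[t_0,t_0+L/\kappa]\subset[0,\eta]$, where $L$ is fixed and $t_0$ may depend on $n$. On it we use the time $\tau=\kappa(t-t_0)$. Let $b^n$ and $\Xi^n$ be the increments of $B^j$ and $\Xi^j$ from $t_0$, multiplied by $\kappa^{1/2}$. Lemma \ref{average}, (\ref{brackets}) and the martingale central limit theorem \cite[Theorem 7.1.4]{EK} give
\[
(b^n,\Xi^n)\Rightarrow(b,\Xi),
\]
where $\Xi$ is a Brownian motion, possibly degenerate, independent of $b$. The brackets have bounded means, so stochastic integrals of jointly convergent integrands converge as well \cite{KP}.

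Let $o^n$ be computed from $b^n$ as $o$ is from $b$. For $\tau>0$ define
\begin{equation}\label{ohat}
\hat o_\tau=\Big(\kappa^{1/2}\big(\hat Z^{<j}_t-\phi^{<j}(Z_{t_0})\big),\ \kappa^{3/2}J\big(R^j([t_0,t])-(t-t_0)\phi^j(Z_{t_0})\big)\Big).
\end{equation}
Since $\kappa^{3/2}\tau_j\to0$, Lemma \ref{stat} gives
\begin{equation}\label{obs}
\limsup_n\|\hat o_\tau-o^n_\tau\|_2\le\epsilon\sqrt\tau .
\end{equation}
Along finitely many given sequences of starting points and blocks, we may let $\epsilon\to0$ slowly. Then $\hat o_\tau-o^n_\tau\to0$ in probability at any finite set of times.

\subsection{Rate Change with Feedback}

From here to the end of the section, the underlying law is that of the rival. We keep writing $X$ and $\sigma$ for it, so $\sigma$ is invertible. Let $X^\circ$ be a second process, adapted to $W$, that solves
\begin{equation}\label{slave}
dX^\circ=\mu^\circ(X^\circ)\,dt+\sigma^\circ(X^\circ)(dW+\vartheta\,dt).
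\end{equation}
Put
\begin{equation}\label{L}
\mathcal L_n=\mathcal E\Big(-\int\vartheta^\top dW+n^{1/2}\sum_e\int\Big(\frac{\gamma_e(Z^\circ)}{\gamma_e(Z)}-1\Big)d\tilde N_e\Big).
\end{equation}
This is the Girsanov density times the ratio $A(X^\circ)/A(X)$ of the weights (\ref{weight}). Provided the Girsanov density has mean one, $(X^\circ,Y)$ is the CMOM with coefficients $\mu^\circ,\sigma^\circ$ under the law weighted by $\mathcal L_n$.

On a block of level $j$, set $\delta_i=\kappa^{1/2}/\nu_{i+1}$ for $i\le j$, and $\delta_i=\kappa^{-1/2}$ for $i>j$. We consider two situations.
\begin{itemize}
\item[(S)] \emph{Shift.} $X^\circ$ has the coefficients of $X$, and $X^\circ_{t_0}=X_{t_0}$. A smooth path $v$ on $[0,L]$ is given, with $v(0)=0$ and $v^{<j}=0$. Put $y=v^j$.
\item[(M)] \emph{Change of model.} Here $j=k$, $t_0=0$, and $X^\circ$ has the true coefficients. Its starting points satisfy $|Z_0^{\circ i}-Z_0^i|\le C\delta_i$ for $i\le k$, $\kappa^{1/2}(Z_0^{\circ k}-Z^k_0)\to y_0$ and $\sigma^\circ(X^\circ_0)\to\sigma^\circ_*$. Put $v=0$ and $y=y_0+(\sigma_*^{\circ k}-\sigma^k_*)W$.
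\end{itemize}

\begin{lemma}\label{couple}
In both situations $\vartheta$ can be chosen so that $\mathcal L_n$ has mean one, is uniformly integrable, and converges in law jointly with $(b^n,\Xi^n)$ to
\[
\mathcal L=\mathcal E\Big(-\int(\sigma_*^{-1}\dot v)^\top dW+\int y^\top dm\Big)_L\ \mathcal E\Big(\int y^\top d\Xi\Big)_L .
\]
If in (S) the path $v$ vanishes near $L$, we can also arrange that $X^\circ=X$ at the end of the block with probability tending to one.
\end{lemma}

\begin{proof}
(\emph{Construction}) Given a discrepancy $\xi$, put $c^i=-\nu_{i+1}\xi^i$ for $i<j$ and $c^i=0$ for $j\le i<k$. Put $\vartheta^f=(\sigma_\bullet(Z^\circ)^{-1}c,0)$. In (M), take $\xi=Z^\circ-Z$ and $\vartheta=\vartheta^f$.

In (S), let $\chi:[0,L]\to[0,1]$ be smooth and equal to $1$ on the support of $v$. If $v$ vanishes near $L$, take $\chi(L)=0$. Set $X^\circ=X+\chi\xi$, where $\xi_{t_0}=0$ and
\[
d\xi=\big(\sigma(X^\circ)\vartheta^f+\kappa^{1/2}\dot v\big)dt+\Big(\int_0^1\partial_\xi\sigma(X+s\chi\xi)\,ds\Big)dW .
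\]
Dots are derivatives in $\tau$. Then (\ref{slave}) holds with
\[
\vartheta=\chi\vartheta^f+\sigma(X^\circ)^{-1}\big(\kappa^{1/2}\dot v+\kappa\dot\chi\xi+\mu(X)-\mu(X^\circ)\big).
\]

(\emph{Size of the discrepancy}) For $i<j$, the diffusion coefficient of $\xi^i$ is bounded by $C|\xi^{\le i+1}|$, by Remark \ref{normal}. Variation of constants gives, for $s\le t$,
\begin{equation}\label{duhamel}
\|\xi^i_t\|_q\le e^{-\nu_{i+1}(t-s)}\|\xi^i_s\|_q+C\nu_{i+1}^{-1}+C\nu_{i+1}^{-1/2}\sup_{[s,t]}\|\xi^{\le i+1}\|_q .
\end{equation}
Let $\alpha_i(\tau)$ be the running supremum of $\|\xi^i\|_q/\delta_i$, and $\alpha=\sum_i\alpha_i$. For $i<j$ we have $\delta_i=\nu_{i+1}^{-1/2}\delta_{i+1}$, so
\[
\alpha_i\le C(1+\alpha_{i+1})+o(1)\alpha .
\]
For $i\ge j$, direct integration gives
\[
\alpha_i\le C+o(1)\alpha+C\int_0^\tau\alpha .
\]
Gronwall's inequality yields $\xi^i=O(\delta_i)$ for all $i$. In particular $\vartheta=O(\kappa^{1/2})$, and both $X$ and $X^\circ$ move by $O(\kappa^{-1/2})$ during the block.

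The equation for $\xi^{<j}$ now shows that $\int c\,dt=O(1/\kappa)$. Freezing the coefficient, we get $\int\sigma^\circ(X^\circ)\vartheta^fdt=O(1/\kappa)$ as well. So the feedback has a negligible effect on the layers $i\ge j$. Hence $\kappa^{1/2}\xi-v\to0$ in (S), and $\kappa^{1/2}\xi^j-y^n\to0$ in both situations. Here $y^n$ is $y$ computed from $b^n$, and the convergence is in every $L^q$, uniformly in time.

(\emph{The lower layers}) Put $y^i=\xi^i/\delta_i$. We claim that
\begin{equation}\label{cascade}
y^i-\zeta^i\zeta^{i+1}\cdots\zeta^{j-1}y^n\to0,\qquad i<j,
\end{equation}
in every $L^q$, uniformly for $\tau$ bounded away from $0$. Linearizing the diffusion coefficient gives
\[
y^i_t=\nu_{i+1}^{1/2}\int_{t_0}^te^{-\nu_{i+1}(t-s)}\,\partial_{y^{i+1}_s}\sigma^i(z)\,dW_s+o(1).
\]
Argue by downward induction. The part of the integral before $t-R/\nu_{i+1}$ is $O(e^{-R})$. On the rest, $y^{i+1}$ varies by $o(1)$, by (\ref{holder}) and the induction hypothesis. Replace it by its value at $t-R/\nu_{i+1}$, take it outside the integral, and replace that by its value at $t$. Letting $R\to\infty$ proves (\ref{cascade}).

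(\emph{The density}) Up to a martingale whose bracket tends to zero in mean, the argument of $\mathcal E$ in (\ref{L}) is
\[
\kappa^{1/2}\Big(-\int(\sigma_*^{-1}\dot v)^\top dW+\int y^{0\top}dM^0+\sum_{i<j}\int y^{i\top}d\Theta^i\Big).
\]
The cutoff disappears because $\chi v=v$ and $\dot\chi v=0$. By (\ref{cascade}) and the definition of $\tilde M^j$, the last two terms telescope to $\int y^{n\top}d\tilde M^j$, with an error of the same kind. The jumps are asymptotically negligible, so $\mathcal L_n\Rightarrow\mathcal L$ jointly with $(b^n,\Xi^n)$.

Finally, switch the control off if $\int|\vartheta|^2dt$ reaches $n$. This has probability tending to zero, and it makes $\E\mathcal L_n=1$. As $\E\mathcal L=1$, uniform integrability follows.
\end{proof}

\subsection{Sufficiency}

By (\ref{obs}), the ticks reveal $o$. We now show that they reveal nothing else about $(b,\Xi)$. For $I=[s,t]$ put
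\[
\mathcal Y_I=\mathcal F_s\vee\sigma(Y_{t'},\,t'\in I),\qquad\mathcal H_I=\mathcal Y_I\vee\sigma(X_t).
\]

\begin{proposition}\label{suff}
Let $I$ be a block of level $j\le k$. Let $\Phi_n$ be bounded in $L^4$, and suppose $(b^n,\Xi^n,\Phi_n)\Rightarrow(b,\Xi,\Phi)$ along a subsequence. If the $\Phi_n$ are $\mathcal Y_I$-measurable, then $\E[\Phi\mid b,\Xi]$ is a function of $o$. If they are $\mathcal H_I$-measurable, it is a function of $(o,w_L)$.
\end{proposition}

\begin{proof}
Consider the statement
\begin{equation}\label{inv}
\lim_{R\to\infty}\ \limsup_n\ \sup_{|I'|=R/\nu_j}|I'|^{-1/2}\big\|\E[\Xi^j(I')\mid\mathcal H_{I'}]\big\|_2=0,
\end{equation}
where $I'\subset[0,\eta]$. It is trivial for $j=0$. We show that it implies the proposition at level $j$ and, if $j<k$, statement (\ref{inv}) at level $j+1$. By truncation, we may take the $\Phi_n$ uniformly bounded.

(\emph{Summing over cells}) Let $\mathcal G_n$ be generated by $\mathcal Y_I$ and the values of $X$ at finitely many fixed times $\tau$. Let $f=O(1)$ be adapted on a subinterval $I''$ of $I$, with increments bounded like those of $U$ in (\ref{holder}). We claim that
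\begin{equation}\label{weighted}
\kappa^{1/2}\,\E\Big[\int_{I''}f_-^\top d\Xi^j\Bigm|\mathcal G_n\Big]\to0\quad\text{in }L^2 .
\end{equation}
Cut $I''$ into cells $I_l$ of length $R/\nu_j$. Discard the incomplete cell and those containing one of the fixed times. On the others, replace $f$ by its value $f_l$ at the left end. These steps cause an error $o(1)$.

For each remaining cell, $\mathcal G_n$ is contained in the $\sigma$-field generated by $\mathcal H_{I_l}$ and the path of $(X,Y)$ after $I_l$. By the Markov property, we may replace $\Xi^j(I_l)$ by $\E[\Xi^j(I_l)\mid\mathcal H_{I_l}]$. The resulting terms are martingale differences. The squared norm is thus at most
\[
C\kappa\sum_l\|f_l\|_6^2\,\big\|\E[\Xi^j(I_l)\mid\mathcal H_{I_l}]\big\|_3^2+o(1).
\]
Interpolate between (\ref{inv}) and the $L^4$ bound in (\ref{holder}), and let $R\to\infty$. This proves (\ref{weighted}).

(\emph{Removing $\Xi$}) The process $b$ is a function of $(w,r)$. By (\ref{obs}), a cylinder function $F(b^n)$ can therefore be approximated arbitrarily well by bounded variables measurable for some $\mathcal G_n$. So (\ref{weighted}) gives
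\[
\E[\Phi F(b)\,f\,(\Xi_{\tau'}-\Xi_\tau)]=0
\]
for $\tau<\tau'$ and every cylinder function $f$ of $\Xi|_{[0,\tau]}$. By It\^o's representation theorem, the variables $f\,(\Xi_{\tau'}-\Xi_\tau)$ span a dense subspace of the centred $L^2$ functions of $\Xi$. As $\Xi$ is independent of $b$, it follows that $\E[\Phi\mid b,\Xi]=\varphi(b)$ for some $\varphi$.

(\emph{Removing the unobserved part of $b$}) Let $\mathcal V$ be the Gaussian space spanned by $o$, or by $(o,w_L)$ in the second case. Computing covariances with $w$ and $r$ shows that its orthogonal complement consists of the variables
\[
\Sigma_v=\int_0^L(\sigma_*^{-1}\dot v)^\top dW-\int_0^Lv^{j\top}dm .
\]
Here $v\in H^1$, $v(0)=0$ and $v^{<j}=0$, and in the second case also $v(L)=0$. Indeed, $v(\tau)$ is the covariance of the variable with $w_\tau$. The paths allowed in (S), vanishing near $L$ in the second case, are dense among these.

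In (S), the pair $(X^\circ,Y)$ under the weighted law is distributed as $(X,Y)$ under the original one, conditionally on $\mathcal F_{t_0}$. So $\E[(\mathcal L_n-1)\Phi'_n]\to0$ for all uniformly bounded $\Phi'_n$ with the same measurability as $\Phi_n$. Take $\Phi'_n=\Phi_nF$, where $F$ is a cylinder function of $\hat o$, and in the second case also of $\kappa^{1/2}X(I)$. Lemma \ref{couple} gives
\[
\E\big[\varphi(b)\,F\,\big(e^{-\Sigma_v-\frac12\E\Sigma_v^2}-1\big)\big]=0 .
\]
The exponentials span a dense subspace of the $L^2$ functions of $\mathcal V^\perp$. Hence $\varphi(b)$ is measurable with respect to $\mathcal V$. This is the proposition at level $j$.

(\emph{Next level}) Let $j<k$, and use (\ref{Xi}) on a block of length $L/\kappa$. By (\ref{weighted}), the conditional expectation of the first term given $\mathcal H_I$ is $o(\kappa^{-1/2})$.

In the second term, split the inner integral at $t_0$. The earlier part decays exponentially in $\tau$, so it contributes at most $C\kappa^{-1/2}$ in $L^2$, with $C$ independent of $L$. The rest is $\kappa^{-1/2}\Upsilon_n$, where $\Upsilon_n$ is bounded in $L^4$. Jointly with $b^n$, it converges to a variable $\Upsilon$ of the form in Lemma \ref{spectral}(b). Apply the proposition to $\Phi_n=\E[\Upsilon_n\mid\mathcal H_I]$. Every limit satisfies
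\[
\E\Phi^2=\E[\Phi\Upsilon]=\E\big[\Phi\,\E[\Upsilon\mid o,w_L]\big]\le C\|\Phi\|_2 .
\]
The sequence of blocks was arbitrary. So the upper limit in (\ref{inv}) at level $j+1$, with $R=L$, is at most $CL^{-1/2}$.
\end{proof}

\begin{proposition}\label{LR}
In situation (M), let $\Lambda_n$ be the density of the true law of $Y$ on the block with respect to the rival law. Under the rival, $(b^n,\Lambda_n)\Rightarrow(b,\Lambda(o))$, where $\Lambda$ is the likelihood ratio of the Gaussian models in Lemma \ref{gauss}(b). The $\Lambda_n$ are uniformly integrable.
\end{proposition}

\begin{proof}
We have $\Lambda_n=\E[\mathcal L_n\mid Y]$, which gives uniform integrability. Also $\E[\mathcal L\mid b]=\mathcal E(\int y^\top dm)_L$. This weight changes the drift of $r$ from $Jw^k$ to $J(y_0+\sigma_*^{\circ k}W)$, so $\E[\mathcal L\mid o]=\Lambda(o)$.

For a cylinder function $F$, apply Proposition \ref{suff} to $\Phi_n=\operatorname{sign}(\Lambda_n-F(\hat o))$. It gives
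\[
\limsup_n\|\Lambda_n-F(\hat o)\|_1=\limsup_n\E[\Phi_n(\mathcal L_n-F(\hat o))]\le\|\Lambda(o)-F(o)\|_1 .
\]
The right side can be made arbitrarily small.
\end{proof}

\section{Proof of the Bayes Factor Formula}

We return to the notation of Section 2, with $X$ true and $X'$ the rival. Put $\kappa=\nu_{k+1}$ and $\mathcal D=\int_0^T\underline D(X_t)\,dt$. The function $\underline D$ is upper semicontinuous and locally bounded.

\subsection{Lower Bound}

We prove that
\begin{equation}\label{lower}
(\mathcal D-\kappa^{-1}\log\BF_n)^+\to0\quad\text{in probability}.
\end{equation}
The idea is to build a bounded statistic for each block whose exponential moment is controlled whatever the state of the rival. Fix $x=(z,u)$ and $\varepsilon>0$. Let $\mathcal C$ be the closure of $\{\sigma'(z,u')\}_{u'}$. It is a compact set of invertible matrices.

(\emph{A Gaussian test}) In the Gaussian model of level $k$, consider
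\begin{equation}\label{bridge}
(w^{<k}_\tau-w^{<k}_1,\ r_\tau-\tau r_1),\qquad1\le\tau\le L .
\end{equation}
This does not change if a constant is added to $w^{\le k}$. It is itself the observation of a Gaussian model, with initial state $w_1^k-J^{-1}r_1$. Lemma \ref{gauss}(a) and the variational formula for entropy give, for each $s\in\mathcal C$, an integer $L_s$ and a cylinder function $F_s$ of (\ref{bridge}) with
\[
\E_se^{F_s}<1,\qquad \E_{\sigma(x)}F_s>L_s(\underline D(x)-\varepsilon).
\]
The subscript on $\E$ is the coefficient of the model. The first inequality persists on a neighbourhood of $s$. Choose finitely many $s$ whose neighbourhoods cover $\mathcal C$, and let $L$ be a common multiple of their $L_s$.

For each chosen $s$, sum $F_s$ over the consecutive intervals of length $L_s$ in $[0,L]$. The summands are independent and identically distributed. Let $F$ be the minimum of these sums. By the law of large numbers, we can take $L\ge\varepsilon^{-1}\log3$ so large that
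\[
\sup_{s\in\mathcal C}\E_se^F\le1,\qquad\E_{\sigma(x)}F>L(\underline D(x)-2\varepsilon).
\]

Because of the invariance of (\ref{bridge}), the unknown $Z_{t_0}$ cancels from $F(\hat o)$. So $F(\hat o)$ is a function of $Y$ on $[0,L/\kappa]$. Fix $\epsilon$ in (\ref{obs}) small enough. That estimate holds along every convergent sequence of starting points, and so, for large $n$:
\begin{itemize}
\item under the rival, $\E e^{F(\hat o)}\le2$ whenever $Z'_0$ lies in some neighbourhood $\mathcal O$ of $z$, for all values of the spare factor;
\item under the true model, $\E F(\hat o)\ge L(\underline D(x)-3\varepsilon)$ whenever $X_0$ is near $x$.
\end{itemize}

(\emph{Distant states of the rival}) Put $\Psi=(\gamma,\nabla\phi^{<k}a^{<k}\nabla\phi^{<k\top})$. There is a statistic $\hat\Psi$ of the block with $\hat\Psi-\Psi(Z_0)\to0$ in probability, uniformly in the starting point, in both models. For $\gamma_e$, divide $N_e/n$ by the time spent at $e_-$. For the second component, use the realized covariance of $\hat Z^{<k}$ per unit time after $\tau_k$, with mesh $\kappa^{-3/2}$. There are order $\kappa^{1/2}$ increments of size $\kappa^{-3/4}$, while the error of $\hat Z^{<k}$ is $O(\kappa^{-1})$.

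If $\Psi(z_n)\to\Psi(z)$, then $z_n\to z$. This follows layer by layer from (C3) and Lemma \ref{stat}(i),(ii). So there is $\delta>0$ with $|\Psi-\Psi(z)|>2\delta$ outside $\mathcal O$. Put
\[
F^x_n=F(\hat o)\,1\{|\hat\Psi-\Psi(z)|<\delta\}-\log3 .
\]
These statistics are bounded. For large $n$, and a small enough neighbourhood $\mathcal O_x$ of $x$,
\begin{align}
\E e^{F_n^x}&\le1&&\text{under the rival, from every state},\label{t1}\\
\E F^x_n&\ge L\big(\sup\nolimits_{\mathcal O_x}\underline D-6\varepsilon\big)&&\text{under the true model, from every state in }\mathcal O_x .\label{t2}
\end{align}

(\emph{Joining the blocks}) Take a countable cover by sets $\mathcal O_x$. A schedule is a partition of $[0,T]$ into finitely many equal intervals, each labelled by one of these sets. Given a schedule, fill each interval with blocks of the corresponding length. Let $\mathcal S_n$ be the sum of the statistics $F_n^x$, each computed afresh on its own block.

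By (\ref{t1}) and the Markov property, $e^{\mathcal S_n}$ has mean at most one under the rival. So $e^{\mathcal S_n}/\BF_n$ has mean at most one under the true model. Hence $\log\BF_n\ge\mathcal S_n-\varepsilon\kappa$ with probability tending to one.

By (\ref{t2}) and the law of large numbers for bounded martingale differences, $\mathcal S_n/\kappa\ge\mathcal D-6\varepsilon T-o(1)$ in probability on the event that $X$ stays in the scheduled sets. There are countably many schedules, and every continuous path follows one of them. This proves (\ref{lower}).

\subsection{Upper Bound}

We prove that
\begin{equation}\label{upper}
\E\log\BF_n\le C\kappa,\qquad\limsup_n\kappa^{-1}\E\log\BF_n\le\E\mathcal D .
\end{equation}
Given a time interval and starting states $(x,x',y)$, a \emph{transport} is a pair $(\Q,\Q')$ of laws for $(X,X',Y)$ with two properties. Under $\Q$, the pair $(X,Y)$ follows the true model. Under $\Q'$, the pair $(X',Y)$ follows the rival. Its cost is $H(\Q\mid\Q')$. Transports on consecutive intervals can be concatenated, and by the chain rule their costs add in $\Q$-expectation. By the data processing inequality, the total cost bounds $\E\log\BF_n$.

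Fix a closed ball $\mathcal K$ of true states, and a smooth compactly supported map $\psi$ from true states to spare factors of the rival. Put $D_\psi(x)=D(x,(z,\psi(x)))$. Let $L$ be large and $\ell=\sqrt L$. We shall keep
\[
\xi=X'-(Z,\psi(X))
\]
small. Below, $C$ does not depend on $\mathcal K,\psi,L$, and $C'$ does not depend on $L$. At time $0$, let $\xi$ be uniform on the ball of radius $n^{-1/2}$ under $\Q$, and let $X_0,X_0'$ be independent under $\Q'$. By (C4), this costs $O(\log n)$.

(\emph{Feedback transport}) Put $\kappa_i=\nu_{i+1}$ for $i\le k$ and $\kappa_{k+1}=\kappa/\ell$. Under $\Q_0$, drive both signals by the same $W$, and add the drift $c^i=-\kappa_i\xi^i$ to $X'^i$. Define $\Q_0'$ by the density (\ref{L}), now with $X^\circ=X'$ and $\vartheta=\sigma'(X')^{-1}c$. The control has linear growth and the diffusion coefficients are bounded, so the density has mean one. Since $n|\xi^0|^2=|c^0|^2$, the cost is at most $C\,\E\int|c|^2dt$.

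Consider
\[
V=\sum_{i=0}^{k+1}\theta^i\kappa_i|\xi^i|^2 ,
\]
where $\theta\ge1$ is a constant. For $i<k$, we have $\kappa_i=\kappa_{i+1}^2$. The It\^o correction to $\kappa_i|\xi^i|^2$ is therefore at most $C|c^{i+1}|^2+o(1)|c|^2$. For $i\ge k$ it is at most $C\kappa$, once $\ell$ is large in terms of $\psi$. With $\theta$ and then $n$ large, the drift of $V$ is at most
\[
-\sum_i\theta^i|c^i|^2+C\kappa\le-(\kappa/\ell)V+C\kappa .
\]
On an interval of length $\tau/\kappa$, with initial value $V$ and final value $V_+$, this gives
\begin{equation}\label{fb}
\text{cost}\le C(V+\tau),\qquad\E V_+\le e^{-\tau/\ell}V+C\ell .
\end{equation}
Using this transport on all of $[0,T]$ proves the first part of (\ref{upper}).

(\emph{Posterior transport}) On a block of length $L/\kappa$, define $\Q_1$ by drawing $(X,Y)$ from the true model and then $X'$ from the conditional law of the rival given $Y$. Define $\Q'_1$ with the roles exchanged. Then $d\Q_1/d\Q_1'=\Lambda_n$.

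Call a starting state \emph{good} if $x\in\mathcal K$ and $|c|^2\le R_1\kappa$, where $R_1$ is chosen later. Every sequence of good states has a subsequence to which Proposition \ref{LR} applies. Along it, $D$ is the limit of $D_\psi(x)$, and we may assume that $V$ converges, to a limit at least $|y_0|^2$.

Say that nonnegative variables $\Upsilon_n$ have \emph{limiting mean at most} $\gamma_*$ if $\limsup\E(\Upsilon_n\wedge R)\le\gamma_*$ for every $R$. We claim that along such a subsequence, under $\Q_1$ and for large $L$,
\begin{equation}\label{post}
\begin{aligned}
\log^+\Lambda_n&\text{ has limiting mean at most }LD+o(L)+C'V,\\
V_+&\text{ has limiting mean at most }2V+C'\ell .
\end{aligned}
\end{equation}
Under $\Q_1$, the pair $(X',Y)$ has the law of the rival weighted by $\Lambda_n$. Proposition \ref{LR} therefore identifies the joint limit of $\Lambda_n$, $\hat o$ and the rescaled increments of $X'$. It is the law in Lemma \ref{gauss}(b). The negative part of a log likelihood ratio has mean at most one under the numerator law, so the first claim follows.

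For the second claim, centre $\hat o$ at the starting point of the rival. By (\ref{obs}), it also converges jointly with the rescaled increments of $X$. Compare the final values of $Z^k$ and $Z'^k$ with one cylinder function of $\hat o$ approximating $\hat w_L$. Lemma \ref{gauss}(b) then bounds the contribution of layer $k$ to $V_+$ by $C'(1+e^{-cL}V)$. It bounds that of the spare factor by $\frac32V+C'(L+V)/\ell$.

For the layers $i<k$, restart the estimators $\hat Z^i$ at time $(L-\tau)/\kappa$. Tune them at a point of a fixed finite set, chosen so that $\phi^{<k}$ is a diffeomorphism near $z^{<k}$. In either model, and conditionally on the past at the restart, the final error satisfies
\[
\nu_{i+1}\E|\hat Z^i-\phi^i(Z)|^2\le C' .
\]
For small $\tau$, Proposition \ref{LR} shows that $\Lambda_n$ is arbitrarily close in $L^1$ to a nonnegative variable determined before the restart. So the same bound holds for $Z'$ under $\Q_1$, in the sense of limiting means. Both $Z$ and $Z'$ stay near $z$ with probability tending to one. As $\phi^{<k}$ is triangular, we then have
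\[
|\xi^i|\le C'\sum_{l\le i}|\phi^l(Z')-\phi^l(Z)| .
\]
These layers therefore contribute at most $C'$, and (\ref{post}) follows.

(\emph{Mixing the two transports}) The bounds (\ref{post}) do not control rare events, so on those we use feedback instead. Let
\[
\mathsf G=\{\log\Lambda_n\le R_2,\ V_+\le R_2\},\qquad\varrho=\Q_1(\mathsf G^c\mid X,Y),
\]
and put
\[
\Q_2=1_{\mathsf G}\Q_1+\varrho\,\Q_0,\qquad\Q_2'=\tfrac12(\Q_1'+\Q_0').
\]
This is again a transport. The log-sum inequality gives
\[
H(\Q_2\mid\Q_2')\le\log2+\E_{\Q_1}[1_{\mathsf G}\log\Lambda_n]+\Q_1(\mathsf G^c)^{1/2}\,\|\log\mathcal L_n\|_{L^2(\Q_0)} .
\]
Similarly,
\[
\E_{\Q_2}V_+\le\E_{\Q_1}[1_{\mathsf G}V_+]+\Q_1(\mathsf G^c)^{1/2}\|V_+\|_{L^2(\Q_0)} .
\]

From a good state, variation of constants under $\Q_0$ gives $\xi=O(\kappa^{-1/2})$. Applying (\ref{duhamel}) successively gives $\xi^{\le i}=O(\delta_i)$ for $i=k-1,\dots,0$. Thus $c=O(\kappa^{1/2})$, and both $L^2$ norms are bounded uniformly in $n$ and $R_2$. By (\ref{post}), taking $R_2$ large makes $\limsup\Q_1(\mathsf G^c)$ as small as we like, uniformly over good states. So for large $n$ and all good states,
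\begin{equation}\label{mixed}
\text{cost}\le LD_\psi(x)+o(L)+C'V,\qquad\E V_+\le2V+C'\ell .
\end{equation}
The term $o(L)$ and the constant $C'$ do not depend on $R_1$.

(\emph{Joining the blocks}) Divide $[0,T]$ into cycles. Each begins with a feedback phase of length $\ell/\kappa$ and ends with a main phase of length $L/\kappa$. In the main phase, use $(\Q_2,\Q_2')$ from good states and feedback from the others. Use feedback on the last incomplete cycle.

Since $2/e<1$, the bounds (\ref{fb}) and (\ref{mixed}) give $\E V\le C'\ell$ at the start of every phase and throughout the feedback phases. In a feedback phase we therefore have $\|\xi^{\le k}\|_2\le C_L\delta_k$, with $C_L$ independent of $n$ and $R_1$. Apply (\ref{duhamel}) on $k$ successive parts of that phase. At its end, $\|\xi^i\|_2\le C_L\delta_i$ for all $i\le k$, so $\E|c|^2\le C_L\kappa$. We can thus choose $R_1$ so that each main phase starts with $|c|^2>R_1\kappa$ with probability at most $1/L$.

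A cycle whose main phase starts at time $t$ now has expected cost at most
\[
L\,\E[(1_{\mathcal K}D_\psi)(X_t)]+CL\,\mathbb P(X_t\notin\mathcal K)+o(L).
\]
There are at most $\kappa T/(L+\ell)$ complete cycles, and $1_{\mathcal K}D_\psi$ is bounded and upper semicontinuous. Letting $n\to\infty$ and then $L\to\infty$ gives
\[
\limsup_n\kappa^{-1}\E\log\BF_n\le\E\int_0^T(1_{\mathcal K}D_\psi)(X_t)\,dt+CT\,\mathbb P(X\text{ leaves }\mathcal K\text{ by time }T).
\]
For $x\in\mathcal K$, the function $D(x,(z,u'))$ is continuous, and bounded uniformly in $u'$. Choose a measurable near-minimizer $u'(x)$, and approximate it by smooth maps $\psi$ in the occupation measure of $X$. The first term then comes within any given distance of $\E\int_0^T(1_{\mathcal K}\underline D)(X_t)\,dt$. Enlarging $\mathcal K$ proves (\ref{upper}).

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} Put $\mathcal D_n=\kappa^{-1}\log\BF_n$. Since $\E[1/\BF_n]=1$, we have $\E\mathcal D_n^-\le1/\kappa$. Fatou's lemma, (\ref{lower}) and the first part of (\ref{upper}) show that $\E\mathcal D<\infty$. As $(\mathcal D-\mathcal D_n)^+\le\mathcal D+\mathcal D_n^-$, the convergence (\ref{lower}) holds in $L^1$. Finally,
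\[
\E|\mathcal D_n-\mathcal D|=\E\mathcal D_n-\E\mathcal D+2\,\E(\mathcal D-\mathcal D_n)^+,
\]
and the upper limit of the right side is at most zero by (\ref{upper}).\hfill$\Box$

\section{Conclusions and Highlights}

\subsection{Model Selection}
Under (C1)--(C4), the evidence in order $n$ ticks is of order $n^{2^{-k-1}}$ when the rival cannot reproduce the covariance of layer $k$. The exponent is halved by each additional shared layer. Drifts do not enter the integrand, and the spare factor of the rival enters only through its best value at each instant. An unneeded layer of randomness is penalized by a power of $n$, in contrast with the logarithmic penalty for an unneeded parameter in a regular model.

\subsection{Mathematics}
The rate change formula, combined with feedback at a different speed in each layer, gives the right order for the Bayes factor. The exact constant comes from Proposition \ref{suff}, which removes the unobservable part of that change of measure. Mixing the feedback and posterior transports then turns weak convergence on single blocks into a statement on the exponential scale, without any large deviation estimate for the filter of the rival.

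\subsection{Limitations}
The theorem gives the leading term only. When its limit is zero, it can be applied again with $k+1$ if the two models satisfy the conditions there, but we do not claim that every pair of diffusions can be classified in this way. Boundedness of the coefficients is used to control the rival from every hidden state. Models with unbounded coefficients, such as Heston's, are covered only after truncation.

\end{document}
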